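# A convex tangent cone beyond Clarke's, and its maximality on tangentially convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For closed subsets of Euclidean spaces we define a closed convex tangent cone $S$ between the Clarke and Ursescu cones. It preserves products, and it obeys intersection and inverse image rules under qualification conditions that involve only $S$. It equals the contingent cone on the epigraph of every lower semicontinuous function that is differentiable at the point considered. We then show that $S$ cannot be improved at any set whose contingent and Ursescu cones coincide and are convex. At such a set, $S$ contains every convex tangent cone between the Clarke and Ursescu cones that obeys the product rule, the intersection rule, and a rule for eliminating variables that are determined to first order.

## 1. Introduction

The Clarke tangent cone is convex and has a good calculus, but it is often much too small. This paper asks how far it can be enlarged without losing the intersection rule.

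Throughout, spaces are finite-dimensional and Euclidean, and the letter $C$ denotes a closed set. Tangent cones are taken to commute with translations, so we put the base point at $0\in C$ and usually omit it. We write $d(x,C)$ for the distance from $x$ to $C$.

*Definition 1.1.* The *contingent*, *Ursescu* and *Clarke* cones are, respectively,

$$K(C)=\{v:\liminf_{t\downarrow0}d(tv,C)/t=0\},\qquad k(C)=\{v:\lim_{t\downarrow0}d(tv,C)/t=0\},$$

$$T(C)=\{v: d(z+tv,C)/t\to0\ \text{ as } t\downarrow0 \text{ and } z\to0 \text{ in } C\}.$$

We call $C$ *tangentially convex* if $K(C)=k(C)$ and this cone is convex.

Ward [17] studied which properties of these cones can be combined in a single cone. He showed that no cone containing $T$ and trivial on $\{0\}$ satisfies the intersection inclusion for all sets, and he raised the question of how large the class of sets satisfying it can be. We consider the following requirements, all of which are met by $T$.

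*Definition 1.2.* A tangent cone $A$, defined for all closed sets in all Euclidean spaces, is *admissible* if the following hold.

- **(A1)** $A(C)$ is a convex cone, and $T(C)\subset A(C)\subset k(C)$.
- **(A2)** $A(C_1)\times A(C_2)\subset A(C_1\times C_2)$.
- **(A3)** If $C_1,C_2\subset E$ and $A(C_1)-A(C_2)=E$, then $A(C_1)\cap A(C_2)\subset A(C_1\cap C_2)$.
- **(A4)** If $C$ is compact, $L$ is linear and one-to-one on $\operatorname{span}K(C)$, and $C\cap\ker L=\{0\}$, then $L\,A(C)\subset A(LC)$.

Condition (A4) allows one to eliminate variables that are, to first order, linear functions of the remaining ones.

The difficulty lies in (A3), whose hypothesis is expressed through $A$ itself. Convex cones larger than $T$ were studied by Martin and Watkins [10], Penot [13], Treiman [15] and Ward [16]. In the calculus of [16], however, the hypotheses are still stated through $T$. There is a simple obstruction. For

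$$C_1=\{0\}\cup\{\pm1/(2j):j\ge1\},\qquad C_2=\{0\}\cup\{\pm1/(2j+1):j\ge1\},\tag{1.1}$$

both $t^{-1}C_1$ and $t^{-1}C_2$ converge to $\mathbf R$, while $C_1\cap C_2=\{0\}$. So no cone that depends only on the limits of $t^{-1}C$ is admissible.

THEOREM 1.3. *The cone $S$ of Definition 2.4 has the following properties.*

(a) *$S$ is closed and admissible, and equality holds for it in* (A2). *If $S(C_1)-S(C_2)=E$, then also $k(C_1\cap C_2)=k(C_1)\cap k(C_2)$.*

(b) *$S=K$ on the epigraph of a lower semicontinuous function, at every point of the graph where the function is Fréchet differentiable.*

(c) *If $A$ is admissible and $C$ is tangentially convex, then $A(C)\subset S(C)$.*

In particular, if any admissible cone agrees with $K$ at a closed set, then $S$ does too. We do not claim that $S$ is largest at every closed set.

The closest precursors of the construction are the directional normal cones of Ginchev and Mordukhovich [8] and Gfrerer [6], their calculus [2], and the directional Clarke cone of Gfrerer, Ye and Zhou [7]. These give one cone for each direction. Our cones $T_u$ are a variant of the last of these, and Section 3 uses the familiar idea of checking regularity only near a given direction. What is new is the choice of directions and exceptional sets, which produces a single cone stable under the calculus, together with the proof that this choice is forced on tangentially convex sets.

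Multiplier rules with small subdifferentials or with merely differentiable data were obtained by Ioffe [9] and Ye [19]. Intersection formulas under conditions on the pair of sets appear in [3, 18]. Bressan [4] showed that Clarke cones cannot in general be combined with Boltyanskii approximating cones; see [12] for recent compatibility results.

We define $S$ in Section 2 and develop its calculus in Section 3. Section 4 proves the maximality theorem. Section 5 treats functions and optimality conditions.

Our notation follows [14]. Thus $B(x,r)$ is an open ball, $D^\circ$ is a polar cone, "ri" is the relative interior, and $N(C,z)$ is the limiting normal cone. We use the following facts from [14, Chapter 6].

- **(F1)** $v\in T(C)$ if and only if $d(v,K(C,z))\to0$ as $z\to0$ in $C$.
- **(F2)** $T(C)=N(C,0)^\circ$. The graph of $N(C,\cdot)$ is the closure of the graph of the proximal normal cone.
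- **(F3)** The normal cone to a product is the product of the normal cones.
- **(F4)** Let $f$ be $C^1$ with $f(x)\in C$. If no nonzero $\xi\in N(C,f(x))$ has $\nabla f(x)^*\xi=0$, then $N(f^{-1}(C),x)\subset\nabla f(x)^*N(C,f(x))$.

## 2. The cone $S$

*Definition 2.1.* Put

$$R(C)=\{v:v+k(C)\subset k(C)\},\qquad \Delta(C)=k(C)+\operatorname{ri}R(C).$$

The cone $R$ is the recession cone of $k$, as in [10, 16]. It is closed and convex, and $T\subset R\subset k$. Indeed, if $u\in k(C)$ and $v\in T(C)$, there are points $z_t=tu+o(t)$ in $C$, and $d(z_t+tv,C)=o(t)$. The set $\Delta(C)$ is a nonempty subset of $k(C)$. If $k(C)$ is convex, then $R(C)=k(C)$ and $\Delta(C)=\operatorname{ri}k(C)$.

*Definition 2.2.* A set $U$ is *thick along $u$* if for every $\alpha\in(0,1)$ there is $\delta>0$ such that, for all sufficiently small $t>0$,

$$B(su,\delta t)\subset U\quad\text{for some } s\in[(1-\alpha)t,t].$$

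The sets thick along $0$ are the neighborhoods of $0$. These are thick along every $u$.

LEMMA 2.3. (a) *A finite intersection of sets thick along $u$ is thick along $u$.*

(b) *Let $f(0)=0$, let $f$ be differentiable at $0$, and let $U$ be thick along $\nabla f(0)u$. Then $f^{-1}(U)$ is thick along $u$.*

*Proof.* (a) Let $U_1,U_2$ be thick along $u$, and fix $\alpha$. Choose $\delta_1$ for $U_1$ and $\alpha/2$. Choose $\delta_2$ for $U_2$ and

$$\alpha_2=\min\{\alpha/2,\ \delta_1/(2|u|+2)\}.$$

For small $t$, take $s_1$ for $U_1$ at scale $t$, and then $s_2$ for $U_2$ at scale $s_1$. We have $s_2\in[(1-\alpha)t,t]$, $s_1\ge t/2$ and $|s_1u-s_2u|\le\delta_1t/2$. Hence $U_1\cap U_2$ contains the ball about $s_2u$ of radius $\min(\delta_1,\delta_2)t/2$.

(b) If $\|\nabla f(0)\|\delta'<\delta$, then $f$ maps $B(su,\delta't)$ into $B(s\nabla f(0)u,\delta t)$ for all small $t$ and all $s\in[0,t]$. ∎

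For $z\in C$ let

$$\theta_C(v,z)=\max\{\langle\xi,v\rangle:\xi\in N(C,z),\ |\xi|\le1\},$$

and put $\theta_C(v,z)=0$ for $z\notin C$. This function is nonnegative, sublinear and $1$-Lipschitz in $v$. By (F2), an upper bound for it on an open set need only be checked for proximal normals.

*Definition 2.4.* Let $T_u(C)$ be the set of $v$ such that $\{z:\theta_C(v,z)\le\varepsilon\}$ is thick along $u$ for every $\varepsilon>0$. Define

$$S(C)=R(C)\cap\bigcap_{u\in\Delta(C)}T_u(C).$$

Written with quantifiers, $S(C)$ consists of those $v\in R(C)$ for which

$$\begin{aligned}&\forall u\in\Delta(C),\ \forall\varepsilon\in(0,1),\ \exists\delta,\lambda>0,\ \forall t\in(0,\lambda),\ \exists s\in[(1-\varepsilon)t,t],\\&\forall z\in C\cap B(su,\delta t),\ \forall\xi\in N(C,z),\quad\langle\xi,v\rangle\le\varepsilon|\xi|.\end{aligned}$$

PROPOSITION 2.5. *$S(C)$ is a closed convex cone that depends only on the part of $C$ near $0$, and $T(C)\subset S(C)\subset R(C)\subset k(C)$. If $R(C)$ is a subspace, then $S(C)=T(C)$.*

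*Proof.* Each $T_u(C)$ is a closed convex cone, by Lemma 2.3(a) and the properties of $\theta_C$. The same lemma shows that it is local. By (F2), $T(C)=T_0(C)\subset T_u(C)$. If $R(C)$ is a subspace, then $0\in\Delta(C)$. ∎

As in [17], let $Ik(C)$ be the set of $u$ such that $B(tu,\delta t)\subset C$ for some $\delta>0$ and all small $t>0$.

PROPOSITION 2.6. *If $\Delta(C)\subset Ik(C)$, then $S(C)=R(C)$. In particular:*

(a) *$S(C)=R(C)$ if $C$ is epi-Lipschitzian at $0$.*

(b) *If $f$ is lower semicontinuous, $f(0)=0$, and $f$ is Fréchet differentiable at $0$, then*

$$S(\operatorname{epi}f)=K(\operatorname{epi}f)=\{(y,r):r\ge\nabla f(0)y\}.$$

*Proof.* The function $\theta_C$ vanishes at interior points of $C$. Hence $T_u(C)$ is the whole space when $u\in Ik(C)$.

In (a), $T(C)$ has interior points, and therefore so does $R(C)$. Thus $\Delta(C)\subset\operatorname{int}k(C)$, which equals $Ik(C)$ by [17, Corollary 2.8]. In (b), $K$ and $k$ are the stated half-space, and both $\Delta$ and $Ik$ are its interior. ∎

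*Example 2.7.* The gain is not confined to sets with interior points. Let

$$C=(\mathbf R_+^2\times\{0\})\cup\{(a,0,a^2):a\ge0\}\cup\{(0,b,b^2):b\ge0\}.$$

Applying (F1) along the two curves gives $T(C)=\{0\}$. The curves stay out of a conical neighborhood of each direction $(a,b,0)$ with $a,b>0$. Therefore $S(C)=K(C)=\mathbf R_+^2\times\{0\}$.

## 3. The calculus of $S$

THEOREM 3.1. *$S(C_1\times C_2)=S(C_1)\times S(C_2)$.*

*Proof.* The cone $k$ preserves products, and hence so do $R$ and $\Delta$. It suffices to show that, for $u_i\in k(C_i)$,

$$T_{(u_1,u_2)}(C_1\times C_2)=T_{u_1}(C_1)\times T_{u_2}(C_2).$$

By (F3),

$$\theta_{C_1\times C_2}((v_1,v_2),(z_1,z_2))\le\theta_{C_1}(v_1,z_1)+\theta_{C_2}(v_2,z_2).$$

Together with Lemma 2.3, this gives "$\supset$".

Conversely, suppose that the left side of this inequality is at most $\varepsilon$ on $B(s(u_1,u_2),\delta t)$, where $s\le t$. For small $t$, the ball $B(su_2,\delta t/2)$ meets $C_2$, because $u_2\in k(C_2)$. Using normals of the form $(\xi_1,0)$, we get $\theta_{C_1}(v_1,\cdot)\le\varepsilon$ on $B(su_1,\delta t/2)$. The second factor is treated in the same way. ∎

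THEOREM 3.2. *Let $f:E'\to E$ be $C^1$, with $f(0)=0$ and $L=\nabla f(0)$. If $LE'-S(C)=E$, then*

$$k(f^{-1}(C))=L^{-1}k(C)\qquad\text{and}\qquad L^{-1}S(C)\subset S(f^{-1}(C)).$$

*Proof.* Put $C'=f^{-1}(C)$. The hypothesis is equivalent to $LE'+S(C)=E$. Decomposing the vectors of an orthonormal basis and their negatives, we find $v_1,\dots,v_q\in S(C)$ and $c>0$ such that

$$|L^*\xi|+\max\{0,\langle\xi,v_1\rangle,\dots,\langle\xi,v_q\rangle\}\ge3c|\xi|\quad\text{for all }\xi.$$

Let $U=\{z:\theta_C(v_l,z)\le c\text{ for all }l\}$. This set is thick along every $u\in\Delta(C)$. Let $B_0$ be a closed ball about $0$ on which $\|\nabla f-L\|\le c$. Then

$$|\nabla f(x)^*\xi|\ge c|\xi|\qquad(x\in B_0,\ z\in C\cap U,\ \xi\in N(C,z)).\tag{3.1}$$

*Step 1: $L^{-1}\Delta(C)\subset k(C')$.* Let $u=Lu'\in\Delta(C)$, and fix $\alpha\in(0,1)$. Take $\delta$ and $s=s(t)$ as in Definition 2.2 for $U$. Let $x$ minimize

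$$d(f(x),C)+\tfrac c2|x-su'|$$

over $B_0$, and let $z$ be a point of $C$ nearest to $f(x)$. The value at $su'$ is $o(t)$, since $u\in k(C)$. Thus $x=su'+o(t)$ and $z=su+o(t)$. For small $t$, therefore, $x$ is interior to $B_0$ and $z\in U$.

Suppose $f(x)\ne z$. Then $\xi=(f(x)-z)/|f(x)-z|$ lies in $N(C,z)$, and $x$ locally minimizes $|f(\cdot)-z|+\frac c2|\cdot-su'|$. This gives $|\nabla f(x)^*\xi|\le c/2$, contrary to (3.1). Hence $x\in C'$, and

$$\limsup_{t\downarrow0}d(tu',C')/t\le\alpha|u'|.$$

Since $\alpha$ is arbitrary, $u'\in k(C')$.

*Step 2: the formula for $k$.* Take $r\in\operatorname{ri}R(C)$ and write $r=Lw-v$ with $v\in S(C)$. Then $Lw=r+v\in\operatorname{ri}R(C)$. If $Lu'\in k(C)$, Step 1 shows that $u'+\tau w\in k(C')$ for every $\tau>0$. Since $k(C')$ is closed, $u'\in k(C')$. The reverse inclusion follows from differentiability. The formula for $k$ also yields

$$L^{-1}R(C)\subset R(C').\tag{3.2}$$

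*Step 3: $L\Delta(C')\subset\Delta(C)$.* Let $u'=y+r'$ with $y\in k(C')$ and $r'\in\operatorname{ri}R(C')$. By (3.2), $w\in R(C')$, so $r'-\tau w\in R(C')$ for small $\tau>0$. Therefore

$$Lu'=L(y+r'-\tau w)+\tau Lw\in k(C)+\operatorname{ri}R(C).$$

*Step 4: the inclusion for $S$.* Let $Lv'\in S(C)$, $u'\in\Delta(C')$ and $\varepsilon>0$. By Step 3 and Lemma 2.3, the set of $x\in B_0$ satisfying

$$f(x)\in U,\qquad\theta_C(Lv',f(x))\le\varepsilon,\qquad\|\nabla f(x)-L\|\le\varepsilon$$

is thick along $u'$. Let $x\in C'$ be such a point, and let $\zeta\in N(C',x)$. By (3.1) and (F4), $\zeta=\nabla f(x)^*\xi$ for some $\xi\in N(C,f(x))$ with $|\xi|\le|\zeta|/c$. Hence

$$\langle\zeta,v'\rangle\le\varepsilon(1+|v'|)|\zeta|/c.$$

Thus $v'\in T_{u'}(C')$ for every $u'\in\Delta(C')$. By (3.2), $v'\in S(C')$. ∎

COROLLARY 3.3. *If $S(C_1)-S(C_2)=E$, then*

$$S(C_1)\cap S(C_2)\subset S(C_1\cap C_2),\qquad k(C_1\cap C_2)=k(C_1)\cap k(C_2).$$

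*Proof.* Apply Theorems 3.1 and 3.2 with $f(x)=(x,x)$ and $C=C_1\times C_2$. ∎

THEOREM 3.4. *$S$ satisfies* (A4).

*Proof.* Let $W=\operatorname{span}K(C)$, and choose a linear map $J$ such that $JL$ is the identity on $W$. For $x\in C$, compactness shows that $Lx\to0$ forces $x\to0$. Since $d(x,W)=o(|x|)$ on $C$, it follows that

$$x=JLx+o(|Lx|)\qquad(x\in C,\ Lx\to0).\tag{3.3}$$

Consequently $k(LC)=Lk(C)$. As $L$ is one-to-one on $W$, we also have $R(LC)=LR(C)$ and $\Delta(LC)=L\Delta(C)$.

Let $v\in S(C)$ and $u\in\Delta(C)$, and suppose that $\theta_C(v,\cdot)\le\varepsilon$ on $B(su,\delta t)$, where $s\le t$. Put $\delta'=\delta/(2\|J\|+2)$. By (3.3), for small $t$ every $x\in C$ with $Lx\in B(sLu,\delta't)$ lies in $B(su,\delta t)$.

If $\xi$ is a proximal normal to $LC$ at $Lx$, then $L^*\xi$ is a proximal normal to $C$ at $x$. Thus $\theta_{LC}(Lv,\cdot)\le\varepsilon\|L\|$ on $B(sLu,\delta't)$. It follows that $Lv\in S(LC)$. ∎

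Parts (a) and (b) of Theorem 1.3 are now proved.

## 4. Maximality and impossibility theorems

The proof of Theorem 1.3(c) runs as follows. A vector $v\in A(C)\setminus S(C)$ produces many points of $C$ from which one cannot move in the direction $v$. Extra pieces can be attached to a set at these points without affecting what the calculus proves about it. We use this to represent one perforated set in two ways, each of which supplies different tangent vectors. Convexity then makes the tangent cone of that set too large.

LEMMA 4.1. *Let $A$ be admissible, $C\subset E$, $v\in A(C)$ and $\varepsilon>0$. Let $x_i\to0$ be points of $C$ with unit proximal normals $\xi_i$ satisfying $\langle\xi_i,v\rangle>\varepsilon$. Then there are numbers $h_i>0$ with the following property. For all closed subsets $Y_0\subset Y$ of a Euclidean space $F$ with $0\in Y_0$, the set*

$$X=(C\times Y_0)\cup\bigcup_i\big(\{x_i\}\times\{y\in Y:d(y,Y_0)\le h_i\}\big)$$

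*is closed, and $\{v\}\times T(Y_0)\subset A(X)$.*

*Proof.* We have $|v|>\varepsilon$. Also $x_i\ne0$, because $v\in K(C)$. Let $V$ be the closed ball of radius $\varepsilon/2$ about $v$, let $\Gamma=\mathbf R_+V$, and let $\ell=\langle v,\cdot\rangle$. On $\Gamma$, both $\ell$ and $\langle\xi_i,\cdot\rangle$ are bounded below by positive multiples of the norm. Since $\xi_i$ is a proximal normal, there is $\rho_i\in(0,1/i)$ such that the compact set

$$\Gamma_i=\{x_i+\gamma:\gamma\in\Gamma,\ \ell(\gamma)\le\rho_i\}$$

meets $C$ only at $x_i$. In particular, $0\notin\Gamma_i$. Put $h_i=\rho_i/i$.

Fix $m\in T(Y_0)$, and choose $\Lambda$ so that $\Lambda\ell>|m|+1$ on $V$. Let $Z_i$ be the set of $(x,y)\in\Gamma_i\times F$ such that

$$d(y,Y)\le\Lambda\,\ell(x-x_i),\qquad d(y,Y_0)\le\frac{\rho_i-\ell(x-x_i)}{i},\tag{4.1}$$

and let $Z=(E\times Y_0)\cup\bigcup_iZ_i$. The set $Z$ is closed, since $h_i\to0$. Moreover

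$$Z\cap(C\times F)=X.$$

We claim that $(v',m)\in T(Z)$ for each $v'\in V$. We verify criterion (F1). At points of $E\times Y_0$ it follows from $m\in T(Y_0)$.

Consider then $(x,y)\in Z_i$ with $y\notin Y_0$, so that $\ell(x-x_i)<\rho_i$. Let $q$ be a point of $Y_0$ nearest to $y$, and let $m'$ be a point of $K(Y_0,q)$ nearest to $m$. Put

$$m''=m'+\frac{2\ell(v')}{i}\,\frac{q-y}{|q-y|}.$$

As $(x,y)\to0$ we have $q\to0$, and $i\to\infty$ because each $\Gamma_i$ is compact and omits $0$. Hence $m''\to m$.

Along a sequence $\sigma\downarrow0$ with $d(q+\sigma m',Y_0)=o(\sigma)$,

$$d(y+\sigma m'',Y_0)\le d(y,Y_0)-2\sigma\ell(v')/i+o(\sigma).$$

Once $|m''-m|\le1$, we also have

$$d(y+\sigma m'',Y)\le d(y,Y)+\sigma\Lambda\ell(v').$$

So $(x,y)+\sigma(v',m'')\in Z_i$ for the small terms of this sequence. Thus $(v',m'')\in K(Z,(x,y))$, and the claim follows.

By (A1), $A(Z)\supset V\times\{m\}$. By (A1) and (A2), $A(C\times F)\supset\{v\}\times F$. The difference of these two cones is therefore $E\times F$, and (A3) gives $(v,m)\in A(X)$. ∎

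By a *modulus* we mean a strictly increasing $C^1$ function $\omega$ on $[0,\infty)$ with $\omega(0)=\omega'(0)=0$. For every nonnegative $g(r)=o(r)$ there is a modulus with $g=o(\omega)$ at $0$. To obtain one, integrate a continuous strictly increasing function $\mu$ with $\mu(0)=0$ and $\mu(r/2)^2\ge g(r)/r$ for small $r$.

LEMMA 4.2. *Let $C_0\subset W$ be closed, let $D\subset W$ be a closed convex cone, and suppose that $0\in C_0$. Let $\omega$ be a modulus such that*

$$\sup_{|z|\le3r}|d(z,C_0)-d(z,D)|=o(\omega(r)).\tag{4.2}$$

*Then the set $M=\{y=(z,a,b)\in W\times\mathbf R^2:d(z,C_0)\le\omega(|y|)\}$ satisfies $T(M)\supset D\times\mathbf R^2$.*

*Proof.* We verify (F1) for a vector $y'=(w,a',b')$ with $w\in D$. Since $M\supset C_0\times\mathbf R^2$, (4.2) gives $y'\in K(M,0)$. At interior points of $M$ there is nothing to prove.

Let $y\ne0$ be small, with $d(z,C_0)=\omega(|y|)=:\rho$. Let $c$ be a point of $C_0$ nearest to $z$, and put $n=(z-c)/\rho$. Fix $\sigma>0$. By (4.2), $c$ is within $o(\rho)$ of $D$. Hence $c+\sigma\rho w$ is within $o(\rho)$ of $D$, and therefore of $C_0$. It follows that $|n-\sigma w|\ge1-o(1)$, so that

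$$\langle n,w\rangle\le\sigma|w|^2/2+o(1).$$

Since $\sigma$ is arbitrary, $\limsup\langle n,w\rangle\le0$ as $y\to0$.

The set $M$ contains $\{\tilde y:|\tilde z-c|-\omega(|\tilde y|)\le0\}$. The function defining this set is $C^1$ near $y$, vanishes at $y$, and has gradient $(n,0,0)+o(1)$ there. Hence $d(y',K(M,y))\to0$. ∎

THEOREM 4.3. *If $A$ is admissible and $C$ is tangentially convex, then $A(C)\subset S(C)$.*

*Proof.* Let $C\subset E$, $D=K(C)$ and $W=\operatorname{span}D$, and let $\pi$ be the orthogonal projection onto $W$. Suppose that $v\in A(C)\setminus S(C)$. Then $v\in D=R(C)$, so $v\notin T_u(C)$ for some $u\in\operatorname{ri}D$.

Intersecting $C$ with a small closed ball changes none of $K$, $k$, $S$, and keeps $v$ in $A(C)$ by (A3). We may thus assume that $C$ is compact and that $|\pi x|\ge|x|/2$ on $C$. Put $C_0=\pi C$. Since $x-\pi x=o(|x|)$ on $C$, we have $K(C_0)=k(C_0)=D$. The distance functions of $t^{-1}C_0$ therefore converge locally uniformly to that of $D$. So the left side of (4.2) is $o(r)$.

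*Step 1: points at which $v$ is blocked.* Since $v\notin T_u(C)$, there are $\varepsilon>0$, $\alpha\in(0,1)$ and $t_j\downarrow0$ with the following properties. The intervals $I_j=[(1-\alpha)t_j,t_j]$ are disjoint, and each ball $B(su,t_j/j)$ with $s\in I_j$ contains a point at which $\theta_C(v,\cdot)>\varepsilon$.

By (F2), each such ball contains a point of $C$ with a unit proximal normal $\xi$ satisfying $\langle\xi,v\rangle>\varepsilon$. By compactness of $I_j$, there is a finite set $P_j$ of these points such that

$$d(su,P_j)<t_j/j\qquad(s\in I_j).$$

Choose a modulus $\omega$ that satisfies (4.2) and, after finitely many $j$ are discarded,

$$\omega((1-\alpha)t_j)\ge2t_j/j.\tag{4.3}$$

List the points of the sets $P_j$ consecutively as a sequence $x_i\to0$, and take $h_i$ from Lemma 4.1.

*Step 2: two systems of holes.* Let $F=W\times\mathbf R^2$, with points $y=(z,y_1,y_2)$, and let $p=(u,1,1)$. Put $r_j=t_j/j$. Divide $I_j$ into $n_j$ equal subintervals of length $2l_j$, where $n_j$ is so large that

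$$l_j\le r_j/j,\qquad l_j|p|\le h_i\quad\text{for every term $x_i$ listed from $P_j$}.\tag{4.4}$$

For $\nu=1,2$, let $O_\nu$ be the union of the open sets

$$\Big\{y\in F:\frac{|y_\nu-c|}{l_j}+\frac{|y-y_\nu p|}{r_j}<1\Big\},\tag{4.5}$$

taken over all $j$ and all midpoints $c$ of subintervals of $I_j$. For fixed $\nu$, these sets lie in the pairwise disjoint slabs $|y_\nu-c|<l_j$. Put $Y_\nu=F\setminus O_\nu$ and $Y=Y_1\cup Y_2$. We claim that

$$T(Y_\nu)\supset H_\nu:=\{y'\in F:y'_\nu=0\}.\tag{4.6}$$

Let $y\in Y_\nu$ and $y'\in H_\nu$. If $y$ lies in none of the slabs, then $y+\mathbf Ry'\subset Y_\nu$. Otherwise, consider the direction

$$y'\pm(l_j/r_j)|y'|\,p,$$

with the sign of $y_\nu-c$, and either sign if $y_\nu=c$. The left side of the inequality in (4.5) does not decrease in this direction, so the direction belongs to $K(Y_\nu,y)$. Since $l_j/r_j\to0$, (F1) gives (4.6).

Every point of $Y$ lies in $Y_1$ or $Y_2$. Hence (F1) and (4.6) also give

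$$T(Y)\supset H_1\cap H_2=W\times\{(0,0)\}.$$

Let $M$ be as in Lemma 4.2, and define

$$G=\{y\in Y\cap M:|y|\le1\}.$$

Since $T(Y)-T(M)=F$, conditions (A1) and (A3) yield

$$D\times\{(0,0)\}\subset A(G).\tag{4.7}$$

*Step 3: two representations of $G$.* Fix $\nu$. Let $X_\nu$ be the set of Lemma 4.1 for the pair $Y_\nu\subset Y$. By (4.6),

$$\{v\}\times H_\nu\subset A(X_\nu).$$

Let

$$Q=\{(x,y)\in E\times F:|\pi x-z|\le\omega(|y|),\ |y|\le1\}.$$

Near $0$, the set $Q$ is the union of the $C^1$ manifolds $\pi x-z=\omega(|y|)e$, where $e\in W$ and $|e|\le1$. Their tangent spaces converge at $0$, uniformly in $e$, to $Q_0=\{(x,y):\pi x=z\}$. Thus $Q_0\subset T(Q)$ by (F1).

The map $(x,y)\mapsto\pi x-z$ has kernel $Q_0$ and sends $\{v\}\times H_\nu$ onto $W$. Hence $A(X_\nu)-A(Q)=E\times F$. By (A3),

$$(v,y')\in A(X_\nu\cap Q)\quad\text{whenever } y'=(v,y'_1,y'_2)\in H_\nu.\tag{4.8}$$

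The projection $L(x,y)=y$ satisfies the hypotheses of (A4) for the compact set $X_\nu\cap Q$. Indeed, the contingent cone of this set lies in the subspace $\{(x,y):x=z\}$. Moreover $y=0$ forces $\pi x=0$, and hence $x=0$.

We claim that

$$L(X_\nu\cap Q)=G.$$

The inclusion "$\subset$" holds because $X_\nu\subset C\times Y$. Conversely, let $y\in G$. If $y\in Y_\nu$, the definition of $M$ supplies $x\in C$ with $(x,y)\in Q$, and then $(x,y)\in X_\nu$.

If $y\notin Y_\nu$, then $y$ belongs to one of the sets (4.5). Thus $y_\nu\in I_j$ and $|z-y_\nu u|<r_j$. By Step 1 and (4.3), some $x_i$ from $P_j$ satisfies

$$|\pi x_i-z|<2t_j/j\le\omega(|y|).$$

Moving $y$ along $\pm p$ to the boundary of its slab shows that $d(y,Y_\nu)\le l_j|p|\le h_i$. Hence $(x_i,y)\in X_\nu\cap Q$, which proves the claim.

Now apply (A4) to (4.8), for $\nu=1$ and for $\nu=2$. We obtain

$$(v,a,0)\in A(G),\qquad(v,0,b)\in A(G)\qquad(a,b\in\mathbf R).\tag{4.9}$$

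*Step 4: the contradiction.* If $w\in\operatorname{ri}D$, then $w-2\tau v\in D$ for small $\tau>0$, and

$$(w,a,b)=(w-2\tau v,0,0)+\tau(v,a/\tau,0)+\tau(v,0,b/\tau).$$

By (4.7), (4.9) and convexity, $A(G)$ contains $\operatorname{ri}D\times\mathbf R^2$. This is a neighborhood of $p$ in $F$.

Repeat Steps 2 and 3 with $n_j+1$ in place of $n_j$, and call the resulting set $G'$. Then $A(G')$ is also a neighborhood of $p$. Two applications of (A3) give

$$p\in A(G\cap G'\cap\mathbf Rp)\subset k(G\cap G'\cap\mathbf Rp).$$

On the other hand, if $s$ is interior to one of the $n_j$ subintervals of $I_j$, then $sp\in O_1\cap O_2$, and so $sp\notin G$. The corresponding statement holds for $G'$. Since $n_j$ and $n_j+1$ are coprime, the two subdivisions have no common division point in the interior of $I_j$.

Thus $G\cap G'$ contains no point $sp$ with $s\in\operatorname{int}I_j$. The distance from $(1-\alpha/2)t_jp$ to $G\cap G'\cap\mathbf Rp$ is therefore at least $\alpha t_j|p|/2$. So $p\notin k(G\cap G'\cap\mathbf Rp)$, a contradiction. ∎

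This completes the proof of Theorem 1.3. The first consequence concerns arbitrary closed sets.

COROLLARY 4.4. *Let $\mathcal R$ be the class of closed sets with $S(C)=K(C)$. Then $C\in\mathcal R$ if and only if $A(C)=K(C)$ for some admissible $A$. The class $\mathcal R$ is closed under products, and under intersections with $K(C_1)-K(C_2)=E$. On $\mathcal R$, the cone $K$ commutes with these operations.*

*Proof.* If $A(C)=K(C)$, then $C$ is tangentially convex by (A1), and Theorem 4.3 applies. For the converse take $A=S$. The remaining assertions follow from Section 3, since the contingent cone of a product or intersection always lies in the product or intersection of the contingent cones. ∎

COROLLARY 4.5. *If $K(C)=k(C)$ is a subspace, then $A(C)=T(C)$ for every admissible $A$.*

*Proof.* Combine Theorem 4.3 with Proposition 2.5. ∎

For example, every admissible cone assigns $\{0\}$ to the graph of $x^2\sin(1/x)$ at the origin. By contrast, $S$ assigns a half-plane to its epigraph.

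The next result gives a bound without convexity of $K(C)$, for cones that share the last property in Theorem 1.3(a).

THEOREM 4.6. *Let $A$ be admissible, and suppose that $A(C_1)-A(C_2)=E$ always implies $k(C_1\cap C_2)=k(C_1)\cap k(C_2)$. If $K(C)=k(C)$, then $A(C)\subset R(C)$. If in addition $C$ is epi-Lipschitzian at $0$, then $A(C)\subset S(C)$.*

*Proof.* Put $D=K(C)$, and suppose that $v\in A(C)\setminus R(C)$. Since $T(D)\subset R(D)=R(C)$, (F2) gives a point $u\in D$ and a unit proximal normal $\xi$ to $D$ at $u$ with $\langle\xi,v\rangle>0$.

Choose $c>0$ and a closed convex cone $\Gamma$ with $v\in\operatorname{int}\Gamma$ and $\langle\xi,\gamma\rangle\ge2c|\gamma|$ on $\Gamma$. Because $\xi$ is proximal and $D$ is a cone,

$$d(su+\gamma,D)\ge c|\gamma|\quad\text{for } s>0 \text{ and } \gamma\in\Gamma \text{ with } |\gamma|/s \text{ small}.\tag{4.10}$$

Choose a modulus $\omega$ such that $d(x,D)=o(\omega(s))$, uniformly for $x\in C$ with $|x|\le(|u|+1)s$. Put

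$$Z=\{(su+\omega(s)v+\gamma,\ s):s\ge0,\ \gamma\in\Gamma\}.$$

This is the image of the convex cone $Z_0=\{(su+\gamma,s):s\ge0,\ \gamma\in\Gamma\}$ under a $C^1$ diffeomorphism tangent to the identity. Thus $T(Z)=k(Z)=Z_0$. Since $v\in\operatorname{int}\Gamma$, the difference $A(Z)-A(C\times\mathbf R)$ is the whole space.

By hypothesis, $(u,1)\in k(Z\cap(C\times\mathbf R))$. So there are points $(x,s)\in Z$ with $x\in C$, $s\downarrow0$ and $x-su=o(s)$. At these points $x-su\in\Gamma$ and $|x-su|\ge\omega(s)\langle\xi,v\rangle$. Then (4.10) contradicts the choice of $\omega$.

The last assertion follows from Proposition 2.6(a). ∎

*Remark 4.7.* (a) Condition (A4) cannot be omitted from Theorem 4.3. Let $C^{c}$ be the connected component of $0$ in $C$, and put $A(C)=T(C^{c})$.

If $v\in T(C)$, then by (F1) and the viability theorem [1], each point of $C$ near $0$ starts a Lipschitz curve in $C$ with velocities near $v$. Such a curve stays in one component, so $T(C)\subset T(C^{c})$. Conditions (A1)–(A3) now follow from the properties of $T$ and the identities

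$$(C_1\times C_2)^{c}=C_1^{c}\times C_2^{c},\qquad(C_1\cap C_2)^{c}=(C_1^{c}\cap C_2^{c})^{c}.$$

For the tangentially convex set $C=(\mathbf R\times\{0\})\cup\{(1/j,1/j^2):j\ge1\}$, the cone $A(C)$ is a line, whereas $S(C)=\{0\}$.

(b) The cone $S$ does not satisfy (A4) without the injectivity hypothesis. Let

$$C=(\mathbf R_+^2\times\{0\})\cup\{(0,1/j,1/j^2):j\ge1\},\qquad L(a,b,c)=(a+b,c).$$

Then $S(C)=\mathbf R_+^2\times\{0\}$. But $LC$ has isolated points within $o(s)$ of $(s,0)$ as $s\downarrow0$, so $S(LC)=\{0\}$.

## 5. Directional derivatives and subgradients

Let $f:E\to(-\infty,\infty]$ be lower semicontinuous, normalized so that $f(0)=0$. Following [17], put

$$f^A(y)=\inf\{r:(y,r)\in A(\operatorname{epi}f)\},\qquad\partial^Af=\{\xi:(\xi,-1)\in A(\operatorname{epi}f)^\circ\}.$$

The set $\partial^Sf$ lies in Clarke's generalized gradient [5]. It equals $\{\nabla f(0)\}$ if $f$ is Fréchet differentiable at $0$. If $f$ is Lipschitzian near $0$, then $f^k$ is the upper Dini derivative, and Proposition 2.6(a) gives

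$$f^S(y)=\sup_u\,[f^k(u+y)-f^k(u)].$$

This is at most the Michel–Penot derivative [11].

THEOREM 5.1. *Let $h:E'\to E$ be $C^1$ with $h(0)=0$, and let $f_0$ be Fréchet differentiable at $0$. If $0$ is a local minimizer of $f_0$ on $h^{-1}(C)$, then there are $\lambda\ge0$ and $\xi\in S(C)^\circ$, not both zero, with*

$$\lambda\nabla f_0(0)+\nabla h(0)^*\xi=0.$$

*If $\nabla h(0)E'-S(C)=E$, one can take $\lambda=1$.*

*Proof.* Put $L=\nabla h(0)$. If $LE'+S(C)\ne E$, take $\lambda=0$ and any nonzero $\xi$ in the polar of this convex cone. Otherwise, Theorem 3.2 gives $-\nabla f_0(0)\in(L^{-1}S(C))^\circ$. This polar equals $L^*S(C)^\circ$, since the range of $L$ meets $\operatorname{ri}S(C)$. ∎

The next result replaces the Clarke cone by $S$ in the usual qualification for a sum (compare [18]). Neither function need be directionally Lipschitzian.

THEOREM 5.2. *Let $f,g$ be lower semicontinuous, with $f(0)=g(0)=0$ and $\operatorname{dom}f^S-\operatorname{dom}g^S=E$. Then*

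$$(f+g)^k\le f^k+g^k,$$

*with the convention $\infty-\infty=\infty$. If $0$ is a local minimizer of $f+g$, then $0\in\partial^Sf+\partial^Sg$.*

*Proof.* Let $C=\operatorname{epi}f\times\operatorname{epi}g$ and $h(x,a,b)=(x,a,x,b)$. By Theorem 3.1, the hypothesis is the qualification of Theorem 3.2. Hence $f^k(y)<a$ and $g^k(y)<b$ imply $(y,a,b)\in k(h^{-1}(C))$, and so $(y,a+b)\in k(\operatorname{epi}(f+g))$.

For the last assertion, apply Theorem 5.1 with $f_0(x,a,b)=a+b$ and $\lambda=1$. ∎

One cannot replace $k$ by $S$ throughout the inequality of Theorem 5.2. The same limitation applies to every admissible cone that is exact for differentiable functions.

THEOREM 5.3. *No admissible cone $A$ has both of the following properties, for functions vanishing at $0$:*

(1) *$f^A(y)=\nabla f(0)y$ for all $y$, whenever $f$ is Lipschitzian and differentiable.*

(2) *$(f+g)^A\le f^A+g^A$ whenever $f$ is Lipschitzian and $g$ is lower semicontinuous.*

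*Proof.* On $\mathbf R^2$ let $f(x,y)=x^2\sin(1/x)$, with $f(0,y)=0$. Let $g(x,y)=0$ if $y\in\{0,\pm1,\pm\frac12,\dots\}$, and $g(x,y)=|y|$ otherwise.

The set $C=\operatorname{epi}(f+g)$ is tangentially convex, with $K(C)=\mathbf R^2\times\mathbf R_+$. Since $g$ does not depend on $x$, we have $g^A(1,0)\le0$. Properties (1) and (2) and Theorem 4.3 would therefore give $(1,0,0)\in S(C)$.

Now let $u=(1,1,1)\in\Delta(C)$. As $s\downarrow0$, there are points of the graph within $o(s)$ of $su$ at which $1/x$ is an odd multiple of $\pi$ and $1/y$ is not an integer. At these points $(1,1,-1)$ is normal to $C$. Hence $(1,0,0)\notin T_u(C)$, a contradiction. ∎

## 6. Conclusions

Table 6.1 compares the four cones $T\subset S\subset R\subset k$. The failure of (A3) for $R$ and $k$ is shown by (1.1).

TABLE 6.1

| Cone | Convex | Preserves products | (A3) | Equals $K$ on epigraphs of differentiable functions |
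|---|---|---|---|---|
| $T$ | yes | yes | yes | no |
| $S$ | yes | yes | yes | yes |
| $R$ | yes | yes | no | yes |
| $k$ | no | yes | no | yes |

The Clarke cone can thus be replaced by $S$ in both the hypothesis and the conclusion of the intersection rule. On tangentially convex sets, no admissible cone goes further. For other sets, our only maximality result is Theorem 4.6. We do not know whether there is an admissible cone that is largest at every closed set.

## References

1. J.-P. Aubin and A. Cellina, *Differential inclusions* (Springer-Verlag, Berlin, 1984).
2. M. Benko, H. Gfrerer and J. V. Outrata, *Calculus for directional limiting normal cones and subdifferentials*, Set-Valued Var. Anal. 27 (2019), 713–745.
3. M. Bivas, M. Krastanov and N. Ribarska, *On tangential transversality*, arXiv:1810.01809.
4. A. Bressan, *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim. 45 (2007), 2054–2064.
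5. F. H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).
6. H. Gfrerer, *On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs*, Set-Valued Var. Anal. 21 (2013), 151–176.
7. H. Gfrerer, J. J. Ye and J. Zhou, *Second-order optimality conditions for nonconvex set-constrained optimization problems*, Math. Oper. Res. 47 (2022), 2344–2365.
8. I. Ginchev and B. S. Mordukhovich, *On directionally dependent subdifferentials*, C. R. Acad. Bulgare Sci. 64 (2011), 497–508.
9. A. D. Ioffe, *A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints*, Math. Programming 58 (1993), 137–145.
10. D. H. Martin and G. G. Watkins, *Cores of tangent cones and Clarke's tangent cone*, Math. Oper. Res. 10 (1985), 565–575.
11. P. Michel and J.-P. Penot, *Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes*, C. R. Acad. Sci. Paris 298 (1984), 269–272.
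12. M. Motta, M. Palladino and F. Rampazzo, *Minimizers that are not impulsive minimizers and higher order abnormality*, arXiv:2603.11302.
13. J.-P. Penot, *Variations on the theme of nonsmooth analysis: another subdifferential*, in *Nondifferentiable optimization: Motivations and applications*, Lecture Notes in Economics and Mathematical Systems 255 (Springer-Verlag, Berlin, 1985).
14. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis* (Springer-Verlag, Berlin, 1998).
15. J. S. Treiman, *Shrinking generalized gradients*, Nonlinear Anal. 12 (1988), 1429–1450.
16. D. E. Ward, *Convex subcones of the contingent cone in nonsmooth calculus and optimization*, Trans. Amer. Math. Soc. 302 (1987), 661–682.
17. D. E. Ward, *The quantificational tangent cones*, Canad. J. Math. 40 (1988), 666–694.
18. D. E. Ward and J. M. Borwein, *Nonsmooth calculus in finite dimensions*, SIAM J. Control Optim. 25 (1987), 1312–1340.
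19. J. J. Ye, *Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity*, SIAM J. Control Optim. 39 (2001), 1441–1460.
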